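\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Maj}{Maj}

\title{When to Vote and When to Average in Distributed Lion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Distributed Lion, $N$ workers send the signs of their local momenta, and a server combines them by majority vote or by averaging. Its authors asked when and why one rule beats the other. We show that each rule has a class of problems on which it alone profits from many workers. On smooth convex problems with regular symmetric noise, the unmodified majority vote has last-iterate error $\tilde O(1/\sqrt{NT}+1/T)$ after $T$ rounds. This is the minimax statistical rate, whereas existing analyses give $(NT)^{-1/3}$ even without compression. Averaging has error $\Omega(1/\sqrt T)$ on this class, for every $N$ and every schedule. On Lipschitz nonconvex problems, with the usual random query point and nondegenerate additive noise, the order reverses. Averaging reaches Goldstein stationarity $\tilde O(T^{-1/3}+1/N)$, and the term $1/N$ cannot be removed. Majority vote and full-precision Lion have constant error, however many workers they use. Both upper bounds come from the fact that local optimizer states turn gradient noise into the perturbation of a follow-the-perturbed-leader algorithm.
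\end{abstract}

\section{Introduction}

Communication is a major cost of training on many machines, and optimizers whose updates are sign vectors offer a direct way to cut it. Given a stochastic gradient $g_t$, the Lion optimizer \citep{chen23} performs
\[
x_{t+1}=x_t-\epsilon\big(\sign(\beta_1m_t+(1-\beta_1)g_t)+\lambda x_t\big),\qquad
m_{t+1}=\beta_2m_t+(1-\beta_2)g_t .
\]
Distributed Lion \citep{liu24} runs one copy of the momentum on each worker and transmits only the signs. The server returns their majority vote or their average.

\citet{liu24} found both variants competitive with Global Lion, which averages gradients in full precision. However, the winner changed from task to task: averaging was best on ImageNet, where it also beat Global Lion, and the vote did better than averaging on language modeling. They left the explanation as an open problem. Their convergence bounds cannot decide it. These are upper bounds only, and for fixed $N$ none of them tends to zero with $T$.

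We answer the question in terms of worst-case rates (Table~\ref{tab}). Our contributions are the following.

\begin{itemize}
\item \textbf{The vote is statistically optimal on smooth convex problems.} With $1-\beta_1=\sqrt{1-\beta_2}$, a relation satisfied by Lion's default pair $(0.9,0.99)$, it attains $\tilde O(1/\sqrt{NT}+1/T)$. The noise is symmetric, but may depend on the iterate and be correlated across coordinates. No error feedback, injected noise, variance reduction or growing batch is used (Theorem~\ref{thm:vote}). Averaging cannot beat $1/\sqrt T$ (Theorem~\ref{thm:avglow}).
\item \textbf{Averaging needs neither smoothness nor symmetry.} With enough workers and nondegenerate noise, it attains $\tilde O(T^{-1/2})$ on convex Lipschitz functions and $O(T^{-1/3})$ on nonconvex ones (Theorem~\ref{thm:avg}).
\item \textbf{Compression can be the reason for convergence.} On the same nonconvex class, both the vote and Global Lion fail under every predetermined schedule. The construction also shows that the error floor of averaging under additive noise is $1/N$, up to a logarithm (Theorem~\ref{thm:fail}).
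\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Rule & Bound & Smooth convex, $\lambda>0$ & Lipschitz nonconvex, $\lambda=0$\\
\midrule
Majority vote & upper & $\tilde O((NT)^{-1/2}+T^{-1})$ & $O(1)$\\
 & lower & $\Omega((NT)^{-1/2})$, for all algorithms & $\Omega(1)$, also for Global Lion\\
\midrule
Averaging & upper & $\tilde O(T^{-1/2}+N^{-1})$ & $\tilde O(T^{-1/3}+N^{-1})$\\
 & lower & $\Omega(T^{-1/2})$ & $\Omega(N^{-1})$\\
\bottomrule
\end{tabular}
\caption{Worst-case error in terms of $N$ and $T$, under the noise assumptions of Section~\ref{sec:theory}. The nonconvex lower bounds take $N$ odd. When the noise law depends on the iterate, $N^{-1}$ becomes $N^{-1/2}$ in the upper bounds for averaging.}
\label{tab}
\end{table}

\section{Related Work}

\paragraph{Sign Methods with Momentum}
\citet{chen24} showed that Lion solves a box-constrained problem, using a Lyapunov function with a convex kinetic energy. Our potentials are random versions of that energy. Lion is also a stochastic Frank--Wolfe method \citep{sfyraki25}. The best smooth convex rate we know in the literature for such methods with plain momentum is $T^{-1/3}$ \citep{mokhtari20,kovalev25}, which becomes $(NT)^{-1/3}$ when $N$ gradients are averaged exactly. \citet{zhang20} obtain $T^{-1/2}$ by adding variance reduction. Without smoothness, sign methods can fail on convex functions \citep{karimireddy19}, even with constant momentum \citep{parshakova26,lai26}. Known remedies change the local optimizer or its momentum schedule. In Theorem~\ref{thm:avg} the aggregation rule is the remedy.

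\paragraph{Distributed Training with Signs}
\citet{bernstein18} proved that voting reduces variance under unimodal symmetric noise, using growing batches. \citet{chen20} analyzed the vote as the sign of a median, and injected noise to bring that median close to the mean. \citet{jiang25} study one-bit variants of Lion with randomized signs. For smooth nonconvex problems with heterogeneous data they obtain $O(\max\{d^{1/4}T^{-1/4},d^{1/10}(NT)^{-1/5}\})$; see also \citet{jiang26} for variance-reduced methods. Other compressed algorithms obtain linear speedup by storing and resending compression errors \citep{tang19}. We know of no earlier separation between the two rules of Distributed Lion, and of no minimax guarantee for either.

\paragraph{Online Learning}
Following a perturbed leader goes back to \citet{hannan57} and \citet{kalai05}. We use the smoothed-potential view of \citet{abernethy14}. Random-walk perturbations are due to \citet{devroye13}, and \citet{hazan20} average several perturbed leaders. Our conversions from regret to convergence follow \citet{cutkosky19} and \citet{cutkosky23}, with discounting as in \citet{zhang24}. In the perturbation literature the learner chooses the noise. Here it is inherited from the gradients, persists across rounds, and feeds back into later gradients and later noise laws. The new steps, Lemmas~\ref{lem:median} and~\ref{lem:spread}, control the workers' momenta under this feedback.

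\section{The Distributed Lion}

\subsection{Distributed Training}
We minimize $f:\R^d\to\R$. In round $t\ge0$, worker $i$ obtains
\[
g_{i,t}=\nabla f(z_t)+\xi_{i,t}
\]
at a common query point $z_t$. Unless stated otherwise, $z_t=x_t$. Let $\cH_t$ be the history before the noise of round $t$ is drawn, including $z_t$. Given $\cH_t$, the vectors $\xi_{1,t},\dots,\xi_{N,t}$ are i.i.d.\ with mean zero, and their law is determined by $z_t$. The noise is \emph{additive} if this law is the same at every point. For convex $f$, $\nabla f$ may be any measurable choice of subgradient.

\paragraph{Notation.} We write $v[k]$ for a coordinate of $v$ and set $\sign(0)=0$. Throughout, $\beta=\beta_2$, $\alpha=1-\beta_2$ and $\ell=\log(2N)$.

\subsection{The Aggregation Rules}
Starting from $m_{i,0}=0$, the algorithm of \citet{liu24} computes
\begin{equation}\label{eq:alg}
\begin{aligned}
c_{i,t}&=\beta_1m_{i,t}+(1-\beta_1)g_{i,t},\\
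m_{i,t+1}&=\beta_2m_{i,t}+(1-\beta_2)g_{i,t},\\
x_{t+1}&=x_t-\epsilon(\Delta_t+\lambda x_t),
\end{aligned}
\qquad
\Delta_t=\begin{cases}
\sign\big(\sum_i\sign(c_{i,t})\big)&\text{(Majority Vote)},\\
\frac1N\sum_i\sign(c_{i,t})&\text{(Averaging)},\\
\sign\big(\sum_ic_{i,t}\big)&\text{(Global)}.
\end{cases}
\end{equation}
For $\lambda>0$, let $\cF=\{x:\|\lambda x\|_\infty\le1\}$ and $f^*=\min_{\cF}f$. If $x_0\in\cF$ and $\epsilon\lambda\le1$, all iterates lie in $\cF$. For $\lambda=0$, let $f^*=\inf f$. A \emph{schedule} is a deterministic sequence $\epsilon_t>0$, $\beta_{1,t},\beta_{2,t}\in[0,1)$, which may depend on $N$ and $T$. Our upper bounds use constant parameters, and our lower bounds allow schedules.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Distributed Lion as a Perturbed Leader}
Define the noiseless momentum by $\mu_0=0$ and $\mu_{t+1}=\beta\mu_t+\alpha\nabla f(z_t)$. The vector $\sign(\mu_t)$ is the best fixed update for the discounted past gradients. Playing it is the follow-the-leader rule, which is unstable near $\mu_t=0$. The two aggregation rules smooth this rule at different scales.

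With noise of size $\sigma$, the local momenta form a cloud of width about $\sigma\sqrt\alpha$ around $\mu_t$. The average of their signs responds gradually as this cloud crosses zero. It is therefore stable even when the gradient jumps, but it has a bias of order $\sigma\sqrt\alpha$ that more workers do not reduce. The vote is perturbed only by the median of the cloud, which has size $\sigma\sqrt{\alpha/N}$. When $1-\beta_1=\sqrt\alpha$, the fresh noise in $c_{i,t}$ is as wide as the cloud, so the median is substantially resampled in every round. The vote is then stable in conditional expectation. This suffices for a smooth objective, but not for one whose gradient can react to the realized step.

\subsection{Convergence Analysis}
We use one noise assumption for each rule. For $h\in C^3(\R)$, put $\|h\|_*=\max_{0\le j\le3}\sup_z(1+|z|)^3|h^{(j)}(z)|$.

\begin{ass}[Regular symmetric noise]\label{ass:sym}
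There are $\sigma\in(0,\infty)^d$ and $\kappa\ge1$ with the following property. For each $k$ and $x\in\cF$, the variable $\xi[k]/\sigma[k]$ at the point $x$ has an even density $q_x$ with variance at most $1$. For all $x,x'\in\cF$,
\[
\|q_x\|_*\le\kappa,\qquad \|q_x-q_{x'}\|_*\le\kappa\|\lambda(x-x')\|_\infty,\qquad q_x\ge1/\kappa\ \text{ on }[-11,11].
\]
\end{ass}

This covers $\mathcal N(0,\Sigma(x))$ whenever the diagonal of $\Sigma$ is positive and Lipschitz on $\cF$. It also covers the corresponding logistic and finite-variance Student scale families. Only the marginals are constrained.

\begin{ass}[Bounded gradients, nondegenerate noise]\label{ass:bdd}
There are $G_1,\dots,G_d>0$ and $\nu\in(0,1]$ such that, at every query point, $|g[k]|\le G_k$ almost surely and $\mathrm{Var}(g[k])\ge\nu^2G_k^2$. We write $G=\sum_kG_k$.
\end{ass}

Here the noise may be skewed, discrete, and discontinuous in $x$. A lower bound on the variance is natural, since without noise the three rules coincide. For a Lipschitz objective, a suitable smooth, compactly supported additive noise satisfies both assumptions. Theorems~\ref{thm:avglow} and~\ref{thm:fail} allow such noise, so the separations do not come from the difference between the assumptions.

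\paragraph{Smooth problems}

\begin{thm}[Majority Vote]\label{thm:vote}
Let $f$ be convex and $L$-smooth, $\lambda>0$ and $x_0\in\cF$, and let Assumption~\ref{ass:sym} hold. Take $1-\beta_2=\epsilon\lambda=\alpha\in(0,1/4]$ and $1-\beta_1=\sqrt\alpha$. For all $N,T\ge1$, Majority Vote satisfies
\[
\E f(x_T)-f^*\le(1-\alpha)^T(f(x_0)-f^*)+\frac{2Ld\alpha}{\lambda^2}+C_\kappa\frac{\|\sigma\|_1\log(2N)}{\lambda}\sqrt{\frac\alpha N},
\]
where $C_\kappa$ depends only on $\kappa$. In particular, for $T\ge9$ the choice $\alpha=(\log T)/T$ gives
\[
\E f(x_T)-f^*=\tilde O\Big(\frac{f(x_0)-f^*+Ld/\lambda^2}{T}+\frac{\|\sigma\|_1}{\lambda\sqrt{NT}}\Big).
\]
\end{thm}

The second term is optimal up to logarithms. Under Gaussian noise, every algorithm that sees $NT$ gradients and outputs a point of $\cF$ has worst-case error at least $\|\sigma\|_1/(8\lambda\sqrt{NT})$. Appendix~\ref{app:low} recalls this standard argument. Averaging misses the optimal rate by a factor $\sqrt N$.

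\begin{thm}[Averaging, lower bound]\label{thm:avglow}
Let the noise be additive, and let each $\xi[k]/\sigma[k]$ have an even density bounded by $\kappa$. Take $\lambda>0$, $x_0=0$ and $f(x)=\ip{\sigma}{x}/(6\kappa\sqrt T)$. For every $N$ and every schedule with $\epsilon_t\lambda\le1$, Averaging satisfies
\[
\E f(x_t)-f^*\ge\frac{\|\sigma\|_1}{12\kappa\lambda\sqrt T}\qquad\text{for all }t\le T.
\]
\end{thm}

For linear $f$, the KKT score $\ip{\nabla f(x)}{\sign(\nabla f(x))+\lambda x}$ of \citet{liu24} equals $\lambda(f(x)-f^*)$. Hence any bound on that score for Averaging must contain a term that does not vanish as $N\to\infty$.

\paragraph{Nonsmooth problems}
For nonconvex $f$ without a smoothness bound, we use Goldstein stationarity in Lion's geometry:
\[
\cS_\rho(x)=\inf\big\{\|v\|_1:\ v\in\mathrm{conv}\{\nabla f(y):\|y-x\|_\infty\le\rho\}\big\}.
\]
We take $f\in C^1$, but no bound involves the modulus of continuity of $\nabla f$. As in \citet{cutkosky23}, the gradient is queried at a random point of the last step:
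\begin{equation}\label{eq:query}
z_0=x_0,\qquad z_t=x_{t-1}+U_t(x_t-x_{t-1}),
\end{equation}
where the $U_t$ are independent and uniform on $[0,1]$. A shared seed implements this without further communication.

\begin{thm}[Averaging]\label{thm:avg}
Let Assumption~\ref{ass:bdd} hold, and run Averaging with $\beta_1=\beta_2=1-\alpha$, where $\alpha\in(0,1/2]$. Put $e_N=N^{-1/2}$ in general, and $e_N=\log(2N)/N$ if the noise is additive. The following hold with an absolute constant $C$.

\textup{(a)} If $f$ is convex, $x_0\in\cF$, $\epsilon\lambda=\alpha$ and $z_t=x_t$, then
\[
\E f(x_T)-f^*\le\frac{CG}{\lambda\nu}\big((1-\alpha)^T+\sqrt\alpha+e_N\big).
\]

\textup{(b)} Let $f\in C^1$ be bounded below, let $\lambda=0$, and use \eqref{eq:query}. For $\rho>0$ and an integer $2\le n\le T$, take $\alpha=1/n$ and $\epsilon=\rho/n$. Then
\[
\frac1T\sum_{t=1}^T\E\,\cS_\rho(x_t)\le C\Big(\frac{f(x_0)-f^*}{\rho}+G\Big)\frac nT+\frac{CG}{\nu}\Big(\frac1{\sqrt n}+e_N\Big).
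\]
\end{thm}

With $\alpha=(\log T)/T$, part (a) matches the order in $T$ of Theorem~\ref{thm:avglow}, up to a logarithm, once $e_N\le T^{-1/2}$. With $n=\lceil T^{2/3}\rceil$, part (b) gives $O(T^{-1/3}+e_N)$. For small $\rho$ and enough workers, accuracy $\eta\le G$ takes $O((f(x_0)-f^*)G^2\nu^{-2}\rho^{-1}\eta^{-3})$ rounds. For fixed $\nu$, this is the iteration complexity of the full-precision method of \citet{cutkosky23}. The other two rules admit no such bound.

\begin{thm}[Global and Majority Vote, lower bound]\label{thm:fail}
Let $\lambda=0$ and $x_0=0$, and use \eqref{eq:query}. Fix $T$, an odd $N$, a schedule, and one of the three rules. There are $f\in C^\infty(\R^3)$ with $f(x_0)-f^*\le4$, and additive noise satisfying Assumption~\ref{ass:bdd} with $G\le11$ and an absolute constant $\nu$, such that with probability at least $0.99$,
\[
\min_{t\le T}\cS_\rho(x_t)\ge
\begin{cases}1&\text{for Global and Majority Vote},\\ 1/N&\text{for Averaging},\end{cases}
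\qquad\text{for all }\rho\le1.
\]
The first case also holds for even $N$, provided that tied votes are broken to $\pm1$.
\end{thm}

The constants of this instance do not depend on $N$ or $T$. So on the instance that defeats full-precision Lion, Theorem~\ref{thm:avg}(b) gives averaged one-bit messages an error of $\tilde O(T^{-1/3}+1/N)$ for fixed $\rho$.

\section{Conclusion and Future Work}
Neither aggregation rule dominates the other. The vote smooths the sign at the scale of the pooled noise, which makes it statistically optimal on smooth convex problems. Averaging smooths it at the scale of one worker's noise. This costs the linear speedup under weight decay, and gives convergence without smoothness.

These are worst-case results, and we have not tested whether they account for the benchmark differences in \citet{liu24}. Theorem~\ref{thm:vote} uses symmetry, and we made no attempt to optimize its large constant $C_\kappa$. The function in Theorem~\ref{thm:fail} depends on the step sizes, so continuously randomized step sizes are not covered. When the noise law depends on the iterate, our bounds on the floor of Averaging leave a gap between $1/N$ and $1/\sqrt N$.

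\appendix
\section{Proofs}
We prove the four theorems in order. Supporting lemmas follow the proof that uses them.

\subsection{Majority Vote Convergence}
In this subsection, $c$ and $C$ denote positive constants that depend only on $\kappa$. The \emph{median} of an even number of values means one of the two middle values, chosen by an independent fair coin.

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
\textbf{Reduction to regret.} Let $x^*$ minimize $f$ on $\cF$, and put $v_t=-\Delta_t/\lambda\in\cF$. Then $x_{t+1}=x_t+\alpha(v_t-x_t)$ and $\|v_t-x_t\|_2^2\le4d/\lambda^2$. Smoothness and convexity give
\[
f(x_{t+1})-f^*\le\beta(f(x_t)-f^*)+\alpha\ip{\nabla f(x_t)}{v_t-x^*}+2Ld\alpha^2/\lambda^2 .
\]
Unrolling this and using $-\ip{\mu_T}{x^*}\le\|\mu_T\|_1/\lambda$, we get
\begin{equation}\label{eq:reg}
f(x_T)-f^*\le\beta^T(f(x_0)-f^*)+\frac{2Ld\alpha}{\lambda^2}
+\frac1\lambda\Big(\|\mu_T\|_1-\alpha\sum_{t<T}\beta^{T-1-t}\ip{\nabla f(x_t)}{\Delta_t}\Big).
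\end{equation}
It suffices to show that coordinate $k$ contributes at most $C\sigma[k]\ell\sqrt{\alpha/N}$ to the expectation of the last bracket. Fix $k$, drop it from the notation, and divide gradients and momenta by $\sigma[k]$. Write $\gamma_t$ for the rescaled $\nabla f(x_t)[k]$.

\textbf{The potential.} Put $a=\sqrt\alpha$, $b=\beta_1\sqrt\alpha$ and $\omega_{i,t}=\beta_1(m_{i,t}-\mu_t)/a$. Then $\omega_{i,0}=0$ and
\begin{equation}\label{eq:omega}
\omega_{i,t+1}=\beta\omega_{i,t}+b\xi_{i,t},\qquad
c_{i,t}=y_t+a(\omega_{i,t}+\xi_{i,t}),\qquad y_t:=(1-a)\mu_t+a\gamma_t .
\end{equation}
Note that $\beta^2+b^2\le1$, $b^2\le\alpha\le1/4$, and that $y_t$ and $\mu_{t+1}$ are $\cH_t$-measurable. For $\omega\in\R^N$ and a density $q$, let $M$ be the median of $(\omega_i+\zeta_i)_{i\le N}$, where the $\zeta_i$ are i.i.d.\ with density $q$. Define
\[
K(y;\omega,q)=\E|y+aM|,\qquad K_t(y)=K(y;\omega_t,q_{x_t}),\qquad \omega_t=(\omega_{i,t})_{i\le N}.
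\]
The function $K_t$ is convex, and it is differentiable because $M$ has no atoms. A majority of signs is the sign of the median, and a tie corresponds to averaging over the coin. Hence
\[
\E[\Delta_t\mid\cH_t]=K_t'(y_t).
\]

\textbf{One step.} Let $J(y)=K_t(y)+K_t'(y)(\gamma_t-y)$ be the tangent at $y$ evaluated at $\gamma_t$. Write $\mu'=\mu_{t+1}=\beta\mu_t+\alpha\gamma_t$. The tangent at $\mu'$ is affine and lies below $K_t$, so
\[
K_t(\mu')\le\beta K_t(\mu_t)+\alpha J(\mu').
\]
Since $\alpha\le a\le1$, the point $y_t$ lies between $\mu'$ and $\gamma_t$. Therefore
\[
J(y_t)-J(\mu')=\big[K_t(y_t)-K_t(\mu')-K_t'(\mu')(y_t-\mu')\big]+\big(K_t'(y_t)-K_t'(\mu')\big)(\gamma_t-y_t)\ge0 .
\]
Convexity also gives $J(y_t)\le K_t(0)+\gamma_tK_t'(y_t)$. Together,
\[
K_t(\mu_{t+1})\le\beta K_t(\mu_t)+\alpha\gamma_t\E[\Delta_t\mid\cH_t]+\alpha K_t(0).
\]
By Lemma~\ref{lem:median} below,
\[
\E K_{t+1}(\mu_{t+1})\le\beta\,\E K_t(\mu_t)+\alpha\,\E[\gamma_t\Delta_t]+C\alpha a\ell/\sqrt N .
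\]
Unroll this recursion, and use $|\mu_T|\le K_T(\mu_T)+K_T(0)$ and $K_0(\mu_0)=K_0(0)$. Applying the lemma to $K_0(0)$ and $K_T(0)$, we obtain
\[
\E\Big[|\mu_T|-\alpha\sum_{t<T}\beta^{T-1-t}\gamma_t\Delta_t\Big]\le Ca\ell/\sqrt N .\qedhere
\]
\end{proof}

\begin{lem}[The median is small and its law moves slowly]\label{lem:median}
For all $t\ge0$,
\[
\E K_t(0)\le\frac{Ca\ell}{\sqrt N},\qquad
\E\big[K_{t+1}(\mu_{t+1})-K_t(\mu_{t+1})\big]\le\frac{C\alpha a\ell}{\sqrt N}.
\]
\end{lem}

We first record two auxiliary facts. For $\omega\in\R^N$, define
\[
s_\omega(\theta)=\frac1N\sum_i\sin(\theta\omega_i),\qquad
X(\omega)^2=\frac N{2\pi}\int_\R\frac{s_\omega(\theta)^2}{\theta^2(1+\theta^2)}\,d\theta,\qquad
A(\omega)=1+\frac1N\sum_i|\omega_i| .
\]
Call $\omega$ \emph{good} if at least $5N/6$ of its entries lie in $[-4,4]$. Write $\|h\|_{H^1}^2=\|h\|_{L^2}^2+\|h'\|_{L^2}^2$.

\begin{lem}[The cloud stays balanced]\label{lem:cloud}
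Every odd function $h$ with $h'\in H^1$ satisfies $|\sum_ih(\omega_i)|\le\sqrt N\,X(\omega)\|h'\|_{H^1}$. Moreover, for all $t$,
\[
\E X(\omega_t)^2\le1,\qquad\E\omega_{i,t}^2\le1,\qquad\E A(\omega_t)^2\le4,\qquad\PP(\omega_t\text{ is not good})\le e^{-cN}.
\]
\end{lem}

\begin{proof}
Since $h'$ is even, Fourier inversion gives $h(w)=(2\pi)^{-1/2}\int\widehat{h'}(\theta)\,\theta^{-1}\sin(\theta w)\,d\theta$. The first claim follows from Cauchy--Schwarz and Plancherel.

By symmetry of the noise,
\[
\E[s_{\omega_{t+1}}(\theta)\mid\cH_t]=\E[\cos(b\theta\xi_{1,t})\mid\cH_t]\;s_{\omega_t}(\beta\theta).
\]
The conditional variance is at most $b^2\theta^2/N$. Since $\beta^2+b^2\le1$, induction gives $\E s_{\omega_t}(\theta)^2\le\theta^2/N$, and so $\E X(\omega_t)^2\le1/2$. Likewise $\E\omega_{i,t}^2\le1$, which bounds $\E A(\omega_t)^2$.

For the last claim take $h(w)=e^{-w^2/32}$, so that $|h'|\le1$ and $|h''|\le1/16$. For $s<t$ put $u_s=b^2\beta^{2(t-s-1)}$, and note that $\sum_su_s\le1$. Taylor's formula gives
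\[
\E[h(\beta^{t-s-1}\omega_{i,s+1})\mid\cH_s]\ge h(\beta^{t-s}\omega_{i,s})-u_s/32 .
\]
Subtract from each $h(\beta^{t-s-1}\omega_{i,s+1})$ its conditional mean. Ordered by $(s,i)$, these are martingale differences bounded by $1$, with total conditional variance at most $N$. By the inequality of \citet{freedman75}, their sum is below $-u$ with probability at most $\exp(-u^2/(2N+2u))$. Take $u=N/32$. With probability at least $1-e^{-cN}$ we then have $\sum_i(1-h(\omega_{i,t}))\le N/16$. Since $1-h>3/8$ outside $[-4,4]$, this makes $\omega_t$ good.
\end{proof}

For $p\in[0,1]^N$, let $S$ be a sum of independent Bernoulli$(p_i)$ variables, and set
\[
\Maj(p)=\PP(S>N/2)+\tfrac12\PP(S=N/2).
\]
This is a symmetric multilinear polynomial. If independent variables have distribution functions $p_i(z)$, their median has distribution function $\Maj(p(z))$.

\begin{lem}[Influences]\label{lem:maj}
We have $0\le\partial_i\Maj\le1$, and the following hold.

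\textup{(i)} If $\sum_ip_i(1-p_i)\ge cN$, then $\partial_i\Maj(p)\le C/\sqrt N$ and $|\partial_i\Maj(p)-\partial_j\Maj(p)|\le C/N$.

\textup{(ii)} If $\sum_ip_i\ge N/2+2+\sqrt{N\ell}$, then $\partial_i\Maj(p)\le N^{-2}$ and $1-\Maj(p)\le N^{-2}$. If $\sum_ip_i\le N/2-2-\sqrt{N\ell}$, then $\partial_i\Maj(p)\le N^{-2}$ and $\Maj(p)\le N^{-2}$.
\end{lem}

\begin{proof}
Let $S_{-i}$ and $S_{-ij}$ omit the indicated summands. Then $\partial_i\Maj$ is the average of $\PP(S_{-i}=n)$ over $n\in\{\lfloor\frac{N-1}2\rfloor,\lceil\frac{N-1}2\rceil\}$. Hoeffding's inequality gives (ii).

A Bernoulli sum with variance $V$ has a characteristic function of modulus at most $\exp(-2V\sin^2(\theta/2))$. By Fourier inversion, its point probabilities are $O(V^{-1/2})$ and their consecutive differences are $O(V^{-1})$. By symmetry, $\partial_i\Maj-\partial_j\Maj=(p_j-p_i)\partial_i\partial_j\Maj$, and $\partial_i\partial_j\Maj$ is an average of such differences for $S_{-ij}$. Omitting two summands lowers the variance by at most $1/2$. This proves (i) when $cN\ge1$, and otherwise (i) is trivial.
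\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
Fix $\omega\in\R^N$ and $q=q_x$ with $x\in\cF$. We consider two kinds of perturbation $(\tilde q,\tilde\beta)$.
\begin{itemize}
\item[(I)] $\tilde q$ is the density of $\zeta+b\zeta'$, with $\zeta,\zeta'$ independent of density $q$, and $\tilde\beta=\beta$.
\item[(II)] $\tilde q=q_{x'}$ with $x'\in\cF$ and $\|\lambda(x-x')\|_\infty\le2\alpha$, and $\tilde\beta=1$.
\end{itemize}
Let $F$ and $\tilde F$ be the distribution functions of $q$ and $\tilde q$. For $\tau\in[0,1]$, put
\[
D(z,w)=\tilde F(z-\tilde\beta w)-F(z-w),\qquad p_i^\tau(z)=F(z-\omega_i)+\tau D(z,\omega_i).
\]
The Wasserstein-$1$ distance between the laws of the original and the perturbed median is
\begin{equation}\label{eq:W}
W=\int_\R\big|\Maj(p^1(z))-\Maj(p^0(z))\big|\,dz
\le\int_0^1\!\!\int_\R\Big|\sum_i\partial_i\Maj(p^\tau(z))\,D(z,\omega_i)\Big|\,dz\,d\tau .
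\end{equation}
We will bound $W$ by a function of $\omega$ alone.

\textbf{Step 1: the size of the perturbation.} The function $D(0,\cdot)$ is odd. We claim that
\begin{equation}\label{eq:D}
\|\partial_wD(0,\cdot)\|_{H^1}\le C\alpha,\qquad
\sup_{|z|\le6,\ w\in\R}\big(|D|+|\partial_zD|\big)\le C\alpha,\qquad
\int_\R|D(z,w)|\,dz\le C\alpha(1+|w|).
\end{equation}
In case (II), $\|\tilde q-q\|_*\le2\kappa\alpha$. Both densities have mass one, so $|\tilde F-F|(z)\le C\alpha(1+|z|)^{-2}$, and \eqref{eq:D} follows. In case (I),
\[
D(z,w)=(\tilde F-F)(z-\beta w)+\int_\beta^1w\,q(z-sw)\,ds .
\]
Since $\zeta'$ is centered with variance at most $1$, Taylor's formula gives
\[
\|(\tilde F-F)^{(j)}\|_{L^p}\le\tfrac12b^2\|q^{(j+1)}\|_{L^p}\le C\alpha
\qquad\text{for }0\le j\le2,\ p\in\{1,2,\infty\}.
\]
This handles the first term. In the second term, $s\in[3/4,1]$. At $z=0$, the $w$-derivative of the integrand is $q(sw)+swq'(sw)$, which is bounded in $H^1$. For $|z|\le6$, the decay of $q$ and $q'$ bounds $|w|(q+|q'|)(z-sw)$ uniformly. Finally, $\int|w|\,q(z-sw)\,dz=|w|$. This proves \eqref{eq:D}.

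In particular, $W\le C\alpha NA(\omega)$ for every $\omega$.

\textbf{Step 2: locating the median.} Let $N_0$ be an absolute constant such that $N/6\ge2+\sqrt{N\ell}$ for $N\ge N_0$. In Steps 2 and 3, assume that $N\ge N_0$ and that $\omega$ is good. Write $X=X(\omega)$.

On $[-10,10]$, both densities are at least $1/(2\kappa)$, and both distribution functions lie in $[1/(2\kappa),1-1/(2\kappa)]$. In case (I) this uses $\PP(|b\zeta'|\le1)\ge3/4$ and the symmetry of $\zeta'$. Hence, for $|z|\le6$ and all $\tau$,
\begin{equation}\label{eq:slope}
\sum_ip_i^\tau(z)(1-p_i^\tau(z))\ge cN,\qquad\frac{d}{dz}\sum_ip_i^\tau(z)\ge cN .
\end{equation}
Both densities are even with variance at most $5/4$. By Chebyshev's inequality, $p_i^\tau(6)\ge27/32$ whenever $|\omega_i|\le4$. So $\sum_ip_i^\tau(6)\ge2N/3$, and similarly $\sum_ip_i^\tau(-6)\le N/3$.

Next, $p_i^\tau(0)-1/2$ is an odd function of $\omega_i$ whose derivative is bounded in $H^1$. Lemma~\ref{lem:cloud} gives $|\sum_ip_i^\tau(0)-N/2|\le C\sqrt NX$. Set
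\[
r=\min\big\{6,\ C_1(X+\sqrt\ell)/\sqrt N\big\}
\]
with $C_1=C_1(\kappa)$ large. By the preceding bounds and monotonicity in $z$, the first hypothesis of Lemma~\ref{lem:maj}(ii) holds for $p^\tau(z)$ when $z\ge r$, and the second holds when $z\le-r$.

\textbf{Step 3: cancellation.} By Step 2 and \eqref{eq:D}, the region $|z|>r$ contributes at most $C\alpha A(\omega)/N$ to \eqref{eq:W}. For $|z|\le r$, Lemma~\ref{lem:cloud} applied to $D(0,\cdot)$, together with \eqref{eq:D}, gives
\[
\Big|\sum_iD(z,\omega_i)\Big|\le C\alpha(\sqrt NX+Nr).
\]
By \eqref{eq:slope} and Lemma~\ref{lem:maj}(i), the integrand in \eqref{eq:W} is then at most
\[
\partial_1\Maj\cdot\Big|\sum_iD(z,\omega_i)\Big|+\sum_i|\partial_i\Maj-\partial_1\Maj|\,|D(z,\omega_i)|
\le C\alpha(X+\sqrt Nr+1).
\]
Its integral over $|z|\le r$ is at most $C\alpha(X^2+\ell)/\sqrt N$. Combining this with the crude bound of Step 1, we have $W\le C\alpha B(\omega)$ for all $\omega$ and $N$, where
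\[
B(\omega)=\frac{X(\omega)^2+\ell}{\sqrt N}+\frac{A(\omega)}N+NA(\omega)\,\mathbf 1\{N<N_0\text{ or $\omega$ is not good}\}.
\]
Lemma~\ref{lem:cloud} and Cauchy--Schwarz give $\E B(\omega_t)\le C\ell/\sqrt N$.

\textbf{Step 4: the second claim.} The map $M\mapsto|y+aM|$ is $a$-Lipschitz. Given $\cH_t$, the variables $\beta\omega_{i,t}+b\xi_{i,t}+\zeta_i$ are independent with the laws of case (I), and $\mu_{t+1}$ is fixed. Therefore
\[
\E[K(\mu_{t+1};\omega_{t+1},q_{x_t})\mid\cH_t]-K_t(\mu_{t+1})\le C\alpha aB(\omega_t).
\]
Since $\|\lambda(x_{t+1}-x_t)\|_\infty\le2\alpha$, case (II) gives the pathwise bound
\[
K_{t+1}(\mu_{t+1})-K(\mu_{t+1};\omega_{t+1},q_{x_t})\le C\alpha aB(\omega_{t+1}).
\]
Add the two inequalities and take expectations.

\textbf{Step 5: the first claim.} Let $M$ be the median defining $K_t$, so that $\E K_t(0)=a\E|M|$. At least half of the values $|\omega_{i,t}+\zeta_i|$ are at least $|M|$. Hence $M^2\le\frac2N\sum_i(\omega_{i,t}+\zeta_i)^2$ and $\E M^2\le4$. This settles $N<N_0$. For $N\ge N_0$, Step 2 gives $\PP(|M|>r)\le e^{-cN}+2N^{-2}$. Thus
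\[
\E|M|\le\E r+2\,\PP(|M|>r)^{1/2}\le C\ell/\sqrt N .\qedhere
\]
\end{proof}

\subsection{Lower Bounds on Linear Functions}\label{app:low}
We use the following consequence of theorems of Rogozin and Ball, stated in \citet{rv15}. If independent real variables $\zeta_s$ have densities bounded by $\kappa$ and $\|w\|_2=1$, then $\sum_sw_s\zeta_s$ has a density bounded by $\sqrt2\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:avglow}]
Put $\theta=1/(6\kappa\sqrt T)$. For $t<T$, we have $c_{i,t}[k]=\sigma[k]\sum_{s\le t}w_s(\theta+\zeta_s)$. Here $w\ne0$ is a deterministic nonnegative vector, and the $\zeta_s=\xi_{i,s}[k]/\sigma[k]$ are independent. The variable $Z=\sum_sw_s\zeta_s/\|w\|_2$ is symmetric, so
\[
\E\Delta_t[k]=\PP\big(|Z|<\theta\|w\|_1/\|w\|_2\big)\le2\sqrt2\,\kappa\theta\sqrt T<\tfrac12 .
\]
Each $\lambda x_t$ is a deterministic convex combination of $0,-\Delta_0,\dots,-\Delta_{t-1}$. Hence $\E\lambda x_t[k]\ge-1/2$ for $t\le T$, while the minimizer has $\lambda x^*[k]=-1$. The expected error is therefore at least $\theta\|\sigma\|_1/(2\lambda)$.
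\end{proof}

For the minimax bound, take $f(x)=\sum_ks_k\sigma[k]x[k]/(2\sqrt{NT})$ with $s$ uniform on $\{\pm1\}^d$, and independent $\mathcal N(0,\sigma[k]^2)$ noise. Flipping $s_k$ changes the law of the $NT$ gradients by KL divergence $1/2$, and so by total variation at most $1/2$. Thus any output $\hat x\in\cF$ has $s_k\hat x[k]\ge0$ with probability at least $1/4$. That event costs at least $\sigma[k]/(2\lambda\sqrt{NT})$. Summing over $k$ gives the bound quoted after Theorem~\ref{thm:vote}.

\subsection{Averaging Convergence}
In this subsection, $C$ denotes absolute constants.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Since $\beta_1=\beta_2$, we have $\Delta_{t-1}=\frac1N\sum_i\sign(m_{i,t})$ for $t\ge0$, where $\Delta_{-1}:=0$. For real numbers $m$ and $|g|\le G_k$,
\[
|\beta m+\alpha g|\le\beta|m|+\alpha g\sign(m)+2\alpha G_k\mathbf 1\{|m|\le2\alpha G_k\}.
\]
Indeed, if $|m|>2\alpha G_k$, the sign does not change and equality holds. Otherwise the triangle inequality suffices. Define
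\[
P_t=\frac1N\sum_i\E\|m_{i,t}\|_1,\qquad Q_t=\max_k\frac1N\sum_i\PP\big(|m_{i,t}[k]|\le2\alpha G_k\big).
\]
As $m_{i,t}$ is $\cH_t$-measurable, summing over coordinates and averaging over workers gives
\begin{equation}\label{eq:P}
P_{t+1}\le\beta P_t+\alpha\,\E\ip{\nabla f(z_t)}{\Delta_{t-1}}+2\alpha GQ_t,\qquad P_0=0 .
\end{equation}
Also $\E(m_{i,t}[k]-\mu_t[k])^2\le\alpha^2G_k^2/(1-\beta^2)\le\alpha G_k^2$, so
\begin{equation}\label{eq:mu}
\E\|\mu_t\|_1\le P_t+G\sqrt\alpha .
\end{equation}

\textbf{Part (a).} Let $v_t=-\Delta_t/\lambda$, so that $x_t=\beta x_{t-1}+\alpha v_{t-1}$ for $t\ge1$. Convexity at $x_t$ gives
\[
f(x_t)-f^*\le\beta(f(x_{t-1})-f^*)+\alpha\ip{\nabla f(x_t)}{v_{t-1}-x^*}.
\]
We have $f(x_0)-f^*\le2G/\lambda$ and $|\ip{\nabla f(x_0)}{v_{-1}-x^*}|\le G/\lambda$. Unrolling and inserting the term $t=0$ therefore yields
\[
\lambda(f(x_T)-f^*)\le3G\beta^T+\|\mu_{T+1}\|_1-\alpha\sum_{t=0}^T\beta^{T-t}\ip{\nabla f(x_t)}{\Delta_{t-1}} .
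\]
By \eqref{eq:P} and \eqref{eq:mu}, the expectation of the right side is at most
\[
3G\beta^T+G\sqrt\alpha+2G\alpha\sum_{t=0}^T\beta^{T-t}Q_t .
\]
Splitting the sum at $t+1=1/\alpha$ shows that $\alpha\sum_t\beta^{T-t}(t+1)^{-1/2}\le3\sqrt\alpha$. Lemma~\ref{lem:spread} below now gives (a).

\textbf{Part (b).} By \eqref{eq:query} and the fundamental theorem of calculus,
\[
\epsilon\,\E\ip{\nabla f(z_t)}{\Delta_{t-1}}=\E[f(x_{t-1})-f(x_t)]\qquad(t\ge1).
\]
Sum \eqref{eq:P} over $0\le t\le T$, divide by $\alpha$, and apply \eqref{eq:mu} and Lemma~\ref{lem:spread}. Since $n\le T$, this gives
\begin{equation}\label{eq:sum}
\sum_{t=1}^{T+1}\E\|\mu_t\|_1\le\frac{f(x_0)-f^*}{\epsilon}+\frac{CGT}{\nu}\big(n^{-1/2}+e_N\big).
\end{equation}
For $t\ge n$,
\[
\mu_{t+1}-\beta^n\mu_{t+1-n}=\alpha\sum_{s=t+1-n}^t\beta^{t-s}\nabla f(z_s).
\]
The weights sum to $1-\beta^n\ge1/2$, and each of these $z_s$ satisfies $\|z_s-x_t\|_\infty\le n\epsilon=\rho$. Hence $\cS_\rho(x_t)\le2\|\mu_{t+1}\|_1+2\|\mu_{t+1-n}\|_1$. For $t<n$, use $\cS_\rho(x_t)\le G$. Summing over $t$ and applying \eqref{eq:sum} proves (b).
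\end{proof}

\begin{lem}[Few workers are near a sign change]\label{lem:spread}
For all $t\ge0$, $Q_t\le\frac C\nu\big(\sqrt\alpha+(t+1)^{-1/2}+e_N\big)$.
\end{lem}

\begin{proof}
The case $t=0$ is trivial. Fix $k$, rescale so that $G_k=1$, and put $s_{j,t}=m_{j,t}[k]/\alpha$. Then $s_{j,t+1}=\beta s_{j,t}+g_{j,t}[k]$. We must bound the expected fraction of workers with $|s_{j,t}|\le2$.

We use Esseen's concentration inequality: a probability measure $\pi$ with characteristic function $Z$ satisfies
\begin{equation}\label{eq:esseen}
\sup_y\pi([y-2,y+2])\le2\int_{-1}^1|Z(\theta)|\,d\theta .
\end{equation}
It holds because $\int_{-1}^1(1-|\theta|)e^{\mathrm i\theta u}d\theta=4\sin^2(u/2)/u^2$ is nonnegative, and exceeds $1/2$ for $|u|\le2$.

\textbf{General noise.} Let $Z_t(\theta)=\frac1N\sum_je^{\mathrm i\theta s_{j,t}}$, and let $\varphi_t$ be the characteristic function of $g_{1,t}[k]$ given $\cH_t$. Conditional independence gives
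\[
\E[|Z_{t+1}(\theta)|^2\mid\cH_t]=|\varphi_t(\theta)|^2|Z_t(\beta\theta)|^2+\frac{1-|\varphi_t(\theta)|^2}N .
\]
For conditionally independent copies $g,g'$, we have $1-|\varphi_t(\theta)|^2=\E[1-\cos(\theta(g-g'))\mid\cH_t]$. Since $u^2/3\le1-\cos u\le u^2/2$ for $|u|\le2$,
\[
\nu^2\theta^2/2\le1-|\varphi_t(\theta)|^2\le\theta^2\qquad(|\theta|\le1).
\]
Let $V_t=\sum_{s<t}\beta^{2s}$, so that $V_{t+1}=1+\beta^2V_t$ and $V_t\ge\min\{t,1/\alpha\}/16$. Induction on $t$ gives
\[
\E|Z_t(\theta)|^2\le e^{-\nu^2\theta^2V_t/2}+\frac2{\nu^2N}\qquad(|\theta|\le1).
\]
Apply \eqref{eq:esseen} to the empirical measure of the $s_{j,t}$ and take expectations. This gives $Q_t\le\frac C\nu(V_t^{-1/2}+N^{-1/2})$.

\textbf{Additive noise.} The variables $Y_j=s_{j,t}-\mu_t[k]/\alpha$ are now i.i.d. On $[-1,1]$, their characteristic function has modulus at most $e^{-\nu^2\theta^2V_t/4}$. By \eqref{eq:esseen}, every interval of length $4$ has probability at most
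\[
p:=\max\{C/(\nu\sqrt{V_t}),\,1/N\}.
\]
The shift $\mu_t$ depends on the $Y_j$, so we bound the largest number of the $Y_j$ in any such interval. Represent the $Y_j$ as quantile transforms of i.i.d.\ uniform variables. Cut $[0,1]$ into at most $N$ cells of length $p$, the last possibly shorter. The preimage of an interval of length $4$ meets at most three cells. If $N_h$ counts the uniform variables in cell $h$, then
\[
\E\max_hN_h\le\log\sum_h\E e^{N_h}\le\log N+(e-1)Np .
\]
Hence $Q_t\le C(p+\ell/N)$.
\end{proof}

\subsection{Failure without Smoothness}
The construction uses the fact that the first coordinate never stands still. We make the gradient along every possible step point away from the large-scale slope of $f$.

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
For Global and Majority Vote, let $\mathcal U=\{\pm1\}$ and $\eta=1$. For Averaging, let $\mathcal U=\{\pm\frac1N,\pm\frac3N,\dots,\pm1\}$ and $\eta=1/N$. Our noise will have a density, and $\beta_{1,t}<1$. So almost surely $\Delta_t[1]\in\mathcal U$, and every $u\in\mathcal U$ has $|u|\ge\eta$. We write points of $\R^3$ as $(w_1,w_2,w_3)$.

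\textbf{The possible steps.} In the $(w_1,w_2)$-plane, consider all paths from the origin with steps $-\epsilon_t(u_t,1)$, where $u_t\in\mathcal U$ and $0\le t<T$. They consist of finitely many segments. These lie on distinct lines $\{l_j=0\}$, $1\le j\le J$, where
\[
l_j(w)=w_2-w_1/u^{(j)}-b_j,\qquad u^{(j)}\in\mathcal U,\quad b_j\in\R .
\]
Remove small open discs around the origin and around the finitely many intersections of distinct lines. What remains of the segments on line $j$ is a compact set $E_j$. Choose the discs so small that each segment loses at most a fraction $1/(100T)$ of its length. Put $E_0=\{0\}$ and $l_0(w)=w_2$. The compact sets $E_0,\dots,E_J$ are pairwise disjoint, and we call their union $E$.

\textbf{The objective.} Choose smooth functions $\chi_j:\R^2\to[0,1]$ with disjoint compact supports, such that $\chi_j=1$ near $E_j$. Set
\[
\psi=2\tau\sum_{j=0}^J\chi_j\sin(l_j/\tau).
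\]
Then $\psi=0$ and $\partial_2\psi=2$ on $E$. For small enough $\tau>0$, we also have $|\psi|\le1$, $|\partial_1\psi|\le3/\eta$ and $|\partial_2\psi|\le3$ everywhere. Let $\Psi:\R\to[-4,4]$ be smooth, with $0\le\Psi'\le1$ and $\Psi(s)=s$ on $[-3,3]$. Define
\[
f(w)=\eta\,\Psi\big(w_3-w_2+\psi(w_1,w_2)\big).
\]
Then $f(0)-f^*\le4$, and the three partial derivatives are bounded in absolute value by $3$, $4\eta$ and $\eta$.

Let the noise be $(\zeta_1,\eta\zeta_2,\eta\zeta_3)$, where the $\zeta_k$ are i.i.d.\ with any fixed centered density supported in $[-\frac12,\frac12]$. Assumption~\ref{ass:bdd} holds with $(G_1,G_2,G_3)=(4,5\eta,2\eta)$ and $\nu=\mathrm{Var}(\zeta_1)^{1/2}/5$.

\textbf{The trajectory.} Call a query point \emph{regular} if $(w_1,w_2)\in E$ and $w_3=w_2$. At such a point $\partial_2f=\partial_3f=\eta$, so every stochastic gradient is positive in coordinates $2$ and $3$. The point $z_0$ is regular.

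Suppose that $z_0,\dots,z_{t-1}$ are regular, where $1\le t\le T$. Then $c_{i,s}[2]$ and $c_{i,s}[3]$ are positive for all $i$ and $s<t$. Hence $\Delta_s[2]=\Delta_s[3]=1$ under each rule. The iterates $x_0,\dots,x_t$ therefore lie in the plane $w_3=w_2$ and project onto one of our paths. The point $z_t$ is uniform on the last segment, so it is regular with conditional probability at least $1-1/(100T)$.

By a union bound, with probability at least $0.99$ all of $x_0,\dots,x_T$ lie in the plane $w_3=w_2$. Within $\ell_\infty$-distance $1$ of this plane we have $|w_3-w_2+\psi|\le3$, and so $\partial_3f=\eta$. Every convex combination of gradients from that region has third coordinate $\eta$. Thus $\cS_\rho(x_t)\ge\eta$ for all $t\le T$ and $\rho\le1$.
\end{proof}

\end{document}
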